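# Using Losses to Identify Line Outages from a Few PMUs: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many phasor measurement units (PMUs) are needed to distinguish $K$ non-islanding line outages, of any multiplicity, under the AC power flow equations. The admittances are known, and demand follows a known Lipschitz model with $d$ unknown parameters. The analysis is smoothed: the demand model receives a small random perturbation.

For every lightly loaded $n$-bus grid of resistive-inductive lines and constant-power buses, $\lfloor d/2\rfloor+1$ PMUs identify the outage with high probability. This count is worst-case optimal for odd $d$ and within one of optimal for even $d$. For fixed $d$ and polynomially bounded numerical parameters, the tolerated measurement error is $1/(K\operatorname{poly}(n))$. The factor $1/K$ cannot be improved for a single PMU.

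With one additional meter, a polynomial tolerance also holds with generator buses and at any loading. This requires that the admittances be perturbed too, that the power flow Jacobians be well conditioned, and that the meter respond to every load.

The DC model admits no such guarantee. On some planar 3-connected grids it needs $\Omega(n/\log n)$ PMUs at inverse-polynomial precision, even for single-line outages and known demand.

## I. Introduction

When lines fail, a grid settles into a new steady state, and PMUs record part of the change. An operator who has simulated the outages in advance can try to recognize which one occurred. The basic design question is how many PMUs this takes.

Early methods rely on the DC model [1], [2]. In that model, with known injections, Zhao, Goldsmith, and Poor [3] choose locations that maximize the minimum distance between outage signatures. On their test systems, instrumenting about a third of the buses matches full instrumentation. Kim and Wright [4] train a linear classifier on AC simulations and obtain high accuracy with about a quarter of the buses. Later papers treat multiple outages by learning [5] and sparse regression [6], and select sensors through sensitivity factors [7]. In these works, the number of sensors needed is assessed numerically.

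Our starting point is the study of Lee and Wright [8], whose demands combine a common seasonal factor with random fluctuations. Their neural network distinguishes 182 outage events with three PMUs at an error rate of 4.3%, and 715 events on a larger grid with five PMUs at 12.7%. They argue that DC methods leave information in the AC equations unused. These findings raise two questions. Must the number of PMUs grow with the grid, or with the number of outages? And how much information does the DC model lose?

We answer both questions when the simulation model is known and has been slightly perturbed at random, in the manner of smoothed analysis [9].

- On every lightly loaded grid of resistive-inductive lines and constant-power buses, $\lfloor d/2\rfloor+1$ PMUs suffice for a demand model with $d$ unknown parameters (Theorem 1). The size of the grid and the number of outages affect only the required precision. Averaging handles sensor noise and fluctuations of known distribution at all buses (Corollary 1).
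- At any loading, and with generator buses, the same number of PMUs plus one meter suffices. Here the admittances are also perturbed, and two regularity conditions are required (Theorem 2).
- Fewer than $d/2$ PMUs can fail even with exact readings (Theorem 3).
- In the DC model, some planar grids of bounded degree need $\Omega(n/\log n)$ PMUs at inverse-polynomial precision (Theorem 4). With light, known, perturbed demand, one PMU suffices on the same grids in the AC model.

The signal we use is the change in network losses, which the slack bus must supply. The closest idea we know is that of Sevlian et al. [10], who identify outages in radial feeders by comparing a few flow measurements with load forecasts. Their outages disconnect load, whereas ours disconnect none. We know of no earlier guarantee for general meshed grids with a PMU count independent of grid size and polynomial precision.

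Several ingredients are classical: the quadratic loss formula [11], fixed-point analysis of power flow [12], and adjoint sensitivities [13]. Our treatment of unknown demand adapts the covering argument of probabilistic embedding theory [14]. The new steps are Lemmas 5–7, which show that *any* two topologies give quantitatively different readings at one meter under the exact equations.

Section II describes the model. Section III states the identification guarantees, and Section IV states the lower bounds. The theorems are proved in the Appendix.

## II. Power Flow and Demand Modeling

### A. Outages and Power Flow

The grid is a connected simple graph on buses $0,1,\dots,n$. Bus $0$ is the slack bus, with $V_0=1$. Our notation is as follows.

- $y_e$ is the admittance of line $e$, and $c_j$ is the shunt admittance at bus $j$, with $c_0=0$.
- An *outage* $F$ is a set of lines whose removal leaves the grid connected.
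- $\mathcal F$ is an arbitrary list of $K\ge2$ distinct outages, including $\emptyset$.

Under outage $F$, the power injected at bus $j$ is

$$
S_j^F(V)=\bar c_j|V_j|^2+\sum_{e=\{j,l\}\notin F}\bar y_e\,V_j\,\overline{(V_j-V_l)}. \tag{1}
$$

At a load (PQ) bus, $S_j^F=P_j+\mathrm iQ_j$ is prescribed. At a generator (PV) bus, $P_j$ and $|V_j|$ are prescribed. The *injection vector* $s$ collects the prescribed powers and is unchanged by the outage.

Each PMU reports one phasor. At a bus $j\ne0$ this is $V_j$. At the slack bus it is the total current, or equivalently $S_0^F$. We do not use individual line currents.

### B. Demand Model

Let $\varphi$ be any Lipschitz map from $[0,1]^d$ to injection vectors, where $d<2n$. Known demand corresponds to $d=0$, and seasonal scaling of a base profile to $d=1$. The perturbed model is

$$
s(z)=\varphi(z)+\xi_0+\sum_{k=1}^d z_k\xi_k. \tag{2}
$$

All real coordinates of $\xi_0,\dots,\xi_d$ are independent and uniform on $[-\sigma/2,\sigma/2]$, where $0<\sigma\le1$. The perturbation is drawn once and is part of the model known to the classifier. The parameter $z$ is unknown. Some such genericity is needed, since a symmetric grid with symmetric demand can have indistinguishable outages.

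Let $M\ge1$ bound the Lipschitz constant of $\varphi$ and the moduli of all admittances, and set

$$
\Lambda=\max\{2,n,M,1/\sigma\}.
$$

The letter $C$ denotes absolute constants. We write $X\lesssim Y$ for $X\le\Lambda^CY$.

### C. Signatures and Margins

A *signature* is a pair $(G(z),h_F(z))$. Here $G(z)\in\mathbb R^p$ contains readings taken before the outage, and $h_F(z)$ is one real or complex reading taken afterward. The *margin* of the event $(F,z)$ is

$$
\gamma(F,z)=\min_{F'\in\mathcal F\setminus\{F\}}\ \min_{z'\in[0,1]^d}\max\bigl\{\|G(z)-G(z')\|,\ |h_F(z)-h_{F'}(z')|\bigr\}. \tag{3}
$$

This extends the distance criterion of [3] to unknown demand. The rule that selects the nearest signature is correct whenever the measurement error, in the same norm, is below $\gamma(F,z)/2$.

The distance to each class of signatures is continuous, so a network with one hidden $\tanh$ layer approximates these distances uniformly on compact sets [15]. Hence, for any $\gamma_0>0$, some network with the architecture of [8] correctly classifies all events of margin at least $\gamma_0$ under errors below $\gamma_0/4$. We make no claim about its width or training.

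## III. Identification from a Few PMUs

### A. Grids with Fixed Admittances

We first leave the admittances unperturbed. Choose units so that $|y_e|\ge1$ for all lines, and put $D=\max_j\sum_{e\ni j}|y_e|$.

Let $L_F$ be the Laplacian of the lines outside $F$, with weights $|y_e|$ and with the slack row and column deleted. Let $R_F=\max_j(L_F^{-1})_{jj}$. We measure the loading of $s\in\mathbb C^n$ by

$$
\delta_F(s)=\bigl(8R_F\,s^*L_F^{-1}s\bigr)^{1/2}\le\sqrt8\,R_F\|s\|_1 .
$$

For $\delta_F(s)<1/8$, Lemma 4 gives a power flow solution with $|V_j-1|\le\delta_F(s)$. This is the solution we use.

We also allow a random fluctuation $\omega\in\mathbb C^n$ to be added to $s(z)$. Its law is known, does not depend on $z$ or $\xi$, and may have full dimension. In that case $G$ and $h_F$ denote means over $\omega$. Taking $\omega=0$ gives a single pair of snapshots.

**Assumption 1.** All buses $j\ne0$ are load buses, there are no shunts, and $\operatorname{Re}y_e\ge0\ge\operatorname{Im}y_e$ for all lines. For all $F\in\mathcal F$ and all possible $z,\xi,\omega$,

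$$
\delta_F(s(z)+\omega)\le\delta_0:=\frac1{5120D^2}.
$$

The threshold $\delta_0$ is conservative, but it does not depend on $n$ or $K$.

**Theorem 1.** *Suppose Assumption 1 holds. Place $q>d/2$ PMUs, one at the slack bus and the others at any fixed set of buses that omits at least one neighbor of the slack bus. Let $G$ consist of their $p=2q$ real pre-outage readings, and let $h_F$ be the complex post-outage slack power.*

*For every $F\in\mathcal F$, $z\in[0,1]^d$, and $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*

$$
\gamma(F,z)\ \ge\ \gamma_0:=\frac{\epsilon^2}{K}\,\Lambda^{-Cp/(p-d)}. \tag{4}
$$

*If $d=0$, one may take $\gamma_0=\epsilon\sigma^2/(5000D^2K)$.*

By Fubini's theorem, the same probability bound holds when $(F,z)$ is drawn from any distribution independent of the perturbation.

The ratio $p/(p-d)$ is at most $d+1$, and it is at most $2$ when $q\ge d$. Thus $\lfloor d/2\rfloor+1$ PMUs suffice with

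$$
\log_2K+O\bigl((d+1)\log\Lambda+\log(1/\epsilon)\bigr)
$$

bits per reading. For outages of at most $k$ lines, $\log K=O(k\log n)$. With one unknown seasonal factor, a single PMU is enough.

The factor $1/K$ is optimal for one PMU. Take lossless lines and $d=0$. Then $G$ and $\operatorname{Re}h_F$ do not depend on $F$, and $|\operatorname{Im}h_F|\le D\delta_0\le1$. At most $1+2/\gamma_0$ outages can therefore have margin at least $\gamma_0$. A guarantee with $\epsilon\le1/2$ and $K>2$ forces $\gamma_0\le4/(K-2)$.

### B. Noisy Sensors and Fluctuating Demand

Repeated sampling can replace precision.

**Corollary 1.** *In the setting of Theorem 1, take $T$ independent samples before the outage and $T$ afterward, at the same $z$. Each sample has its own fluctuation $\omega$, and zero-mean sensor noise of variance at most $1$ per real coordinate. If*

$$
T\ge\frac{32(q+1)}{\epsilon\gamma_0^2},
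$$

*then the nearest-signature rule applied to the sample means is correct with probability at least $1-2\epsilon$.*

*Proof.* Since $|V_j-1|\le1$ and $|S_0^F|\le1$, each noisy coordinate has variance at most $4$. The $2q+2$ sample means have total mean squared error at most $8(q+1)/T$. By Markov's inequality, their error reaches $\gamma_0/2$ with probability at most $\epsilon$. Now apply Theorem 1. ∎

If $d$ is fixed or $q\ge d$, this sample size is polynomial in $K$, $\Lambda$, and $1/\epsilon$.

### C. Generator Buses and Heavy Loading

We now allow any mixture of load and generator buses, and take $\omega=0$. In addition to (2), the real and imaginary parts of every $y_e$ and every $c_j$, $j\ne0$, receive independent uniform perturbations from $[-\sigma/2,\sigma/2]$.

The *state* $x$ consists of the angles $\theta_j$, $j\ne0$, regarded as real numbers, and the voltage magnitudes at load buses. The meter $h$ reads either the real slack power or one coordinate of $x$.

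**Assumption 2.** For each $F\in\mathcal F$, the operating state is a smooth power flow solution, defined on a neighborhood of all possible injections and admittances. At all these possible values:

1. $1/M\le|V_j|\le M$, and the power flow Jacobian has an inverse of norm at most $M$.
2. $|\partial h_F/\partial P_j|\ge1/M$ for every $j\ne0$.

The first condition keeps the grid away from voltage collapse. The second says that the meter responds to a change of load anywhere. For the real slack power, $\partial h_F/\partial P_j$ equals $-1$ plus the marginal loss. The second condition then holds whenever marginal losses are at most $1-1/M$.

**Theorem 2.** *Suppose Assumption 2 holds, and let $G$ consist of any fixed $p>d$ distinct coordinates of the pre-outage state. For every $F\in\mathcal F$, $z\in[0,1]^d$, and $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*

$$
\gamma(F,z)\ \ge\ \frac{\epsilon^{16}}{K^{15}}\,\Lambda^{-Cp/(p-d)}.
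$$

Thus the meter and $\lfloor d/2\rfloor+1$ PMUs at arbitrary load buses suffice, with $O(\log(K/\epsilon)+(d+1)\log\Lambda)$ bits per reading. If a reading of one of those PMUs satisfies the second condition, it can serve as the meter.

## IV. Lower Bounds

### A. Number of PMUs

**Theorem 3.** *Let $q\ge1$ and $d\ge2q+1$. There are a grid, an affine $\varphi$, and constants $\sigma_0,\epsilon_0>0$ with the following properties. Let $\mathcal F$ consist of $\emptyset$ and the single-line outages, and let $\omega=0$.*

*Assumption 1 holds for all $\sigma\le\sigma_0$. For every such $\sigma$, every value of $\xi$, and every placement of at most $q$ PMUs, every classifier has error probability at least $\epsilon_0$ when $F$ and $z$ are independent and uniform. This holds even with exact readings from all the PMUs before and after the outage.*

Under Assumption 1, the worst-case number of PMUs needed for arbitrarily small error therefore lies between $\lceil d/2\rceil$ and $\lfloor d/2\rfloor+1$.

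### B. Why Does the AC Model Need Fewer PMUs?

In the DC model, the angles are $\theta^F=L_F^{-1}P$, with the line susceptances as weights. The slack power does not depend on $F$.

**Theorem 4.** *For all integers $N,H\ge1$, there is a planar 3-connected grid of maximum degree at most five, with $n+1=8N(H+1)$ buses, that has the following property.*

*Take any susceptances $b_e\ge1$ with $\sum_{e\ni j}b_e\le D$ at every bus, and any placement of at most $N/2$ PMUs. Then at least one sixth of the lines $e$ satisfy*

$$
|\theta_j^{\{e\}}-\theta_j^\emptyset|\le Dn^2\exp(-H/D^3)\,\|P\|_1 \tag{5}
$$

*at every PMU bus $j$, for every injection vector $P$.*

Fix $D$ and suppose $\|P\|_1\le1$. Taking $H=\Theta(\log n)$ shows that any prescribed inverse-polynomial precision requires $\Omega(n/\log n)$ PMUs on some grids. Taking $N$ fixed shows that a bounded number of PMUs can leave margins exponentially small in $n$. Perturbing the model does not help, since (5) holds for all admissible susceptances and injections.

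Theorem 1 applies to the same grids, with $y_e=-\mathrm ib_e$ and $d=0$. Since $R_F\le n$, we may take $\|\varphi\|_1$ of order $1/n$ and $\sigma$ of order $1/n^2$. One PMU then gives margin $n^{-O(1)}$ with high probability.

The physical reason is as follows. In the DC model, an outage acts like two opposite injections at the ends of the failed line. Their effects can cancel almost completely outside a pocket of the grid. In the AC model, the outage also changes the losses, real or reactive. In a grid of constant-power buses, conservation of power delivers that entire change to the slack bus, however distant it is.

## V. Conclusions

For a known, randomly perturbed AC model satisfying Assumption 1 or 2, about $d/2$ PMUs identify outages of any multiplicity, where $d$ is the number of unknown demand parameters. The size of the grid and the number of outages enter through the precision, and the number of bits is logarithmic in both. The DC approximation can lose an exponential factor in margin.

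These are information bounds with conservative constants. They require a simulation model accurate to within the margin, and the decision rule still compares $K$ classes. We leave open the gap of one PMU for even $d$, and the number of PMUs needed when the model error is fixed as the grid grows.

## References

[1] J. E. Tate and T. J. Overbye, "Line outage detection using phasor angle measurements," *IEEE Trans. Power Syst.*, vol. 23, 2008.

[2] H. Zhu and G. B. Giannakis, "Sparse overcomplete representations for efficient identification of power line outages," *IEEE Trans. Power Syst.*, vol. 27, 2012.

[3] Y. Zhao, A. Goldsmith, and H. V. Poor, "On PMU location selection for line outage detection in wide-area transmission networks," arXiv:1207.6617.

[4] T. Kim and S. J. Wright, "PMU placement for line outage identification via multiclass logistic regression," arXiv:1409.3832.

[5] Y. Zhao, J. Chen, and H. V. Poor, "A learning-to-infer method for real-time power grid multi-line outage identification," arXiv:1710.07818.

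[6] X. Yang and N. Chen, "LASSO-based multiple-line outage identification in partially observable power systems," arXiv:2206.02111.

[7] D. Flores, Y. Sang, and M. P. McGarry, "Line outage impact factor (LOIF): A new sensitivity factor for enhanced transmission observability," arXiv:2606.17314.

[8] C.-P. Lee and S. J. Wright, "Using neural networks to detect line outages from PMU data," arXiv:1710.05916.

[9] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[10] R. Sevlian et al., "Distribution system outage detection using consumer load and line flow measurements," arXiv:1503.08244.

[11] A. J. Wood and B. F. Wollenberg, *Power Generation, Operation, and Control*, 2nd ed. Wiley, 1996.

[12] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Syst.*, vol. 31, 2016.

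[13] S. W. Director and R. A. Rohrer, "The generalized adjoint network and network sensitivities," *IEEE Trans. Circuit Theory*, vol. 16, 1969.

[14] K. Barański, Y. Gutman, and A. Śpiewak, "A probabilistic Takens theorem," arXiv:1811.05959.

[15] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Syst.*, vol. 2, 1989.

[16] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, 1999.

## Appendix

### A. Key Lemmas for the Smoothed Analysis

The perturbations are uniform on a cube of side $\sigma$ and dimension $\lesssim1$. We begin by converting bounds on slices of a set into bounds on its probability.

**Lemma 1.** *Let $E$ be a measurable subset of a cube of side $\tau$ in $\mathbb R^N$, and let $\sum_{j=1}^p\|v_j\|_1\le\ell$. Suppose that for every $w$, the set $\{t\in\mathbb R^p:w+\sum_jt_jv_j\in E\}$ has measure at most $m$. Then*

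$$
\operatorname{vol}(E)/\tau^N\le3m(\ell/\tau)^p .
$$

*Proof.* Put $a=\tau/\ell$. By Fubini's theorem,

$$
a^p\operatorname{vol}(E)=\int\operatorname{meas}\Bigl\{t\in[0,a]^p:w+\sum_jt_jv_j\in E\Bigr\}\,dw .
$$

The integrand is at most $m$. It vanishes outside a box whose $k$th side has length $\tau+a\sum_j|(v_j)_k|$. That box has volume at most $\tau^N\exp(a\ell/\tau)\le3\tau^N$. ∎

We use the following standard estimate [16]. If a real $C^j$ function satisfies $|f^{(j)}|\ge\kappa$ on an interval, then $\{|f|\le\eta\}$ has length at most $C_j(\eta/\kappa)^{1/j}$ there, where $C_j$ depends only on $j$.

**Lemma 2.** *Let $g$ be a real or complex function on the perturbation cube, with continuous partial derivatives of orders one to four bounded by $\Lambda^C$. Fix $k\in\{1,2,3\}$ and $0<\kappa\le1$. Let $E$ be the set where some partial derivative of order between $1$ and $k$ has modulus at least $\kappa$. Then*

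$$
\Pr\bigl(E\cap\{|g|\le\eta\}\bigr)\lesssim\kappa^{-1}(\eta/\kappa)^{1/k}.
$$

*Proof.* We may assume $\eta\le\kappa$. At a point of $E$, polarization gives a unit direction and an order $j\le k$ for which the directional derivative of $\operatorname{Re}g$ or $\operatorname{Im}g$ has modulus at least $\kappa/C$.

Partition the cube into congruent subcubes of side $\tau\gtrsim\kappa$, small enough that all such directional derivatives vary by at most half this amount on a subcube. On each subcube meeting $E$, apply the one-dimensional estimate along the direction just found. Then apply Lemma 1 with $p=1$, and average over the subcubes. ∎

The next lemma shows that the pre-outage readings nearly determine the demand.

**Lemma 3.** *Let $p>d\ge1$. Regard $G$ as a function of the injections and of any perturbed admittances. Suppose that at all possible values, its first two derivatives are $\lesssim1$, and $\partial G/\partial s$ has a right inverse of norm $\lesssim1$. For fixed $z$ and $0<\gamma\le\rho\le1$,*

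$$
\Pr\bigl(\exists z':\ \|z'-z\|_\infty\ge\rho,\ \|G(z')-G(z)\|\le\gamma\bigr)\le\Lambda^{Cp}(\gamma/\rho)^{p-d}.
$$

*Proof.* First fix $z'$ and $k$ with $|z'_k-z_k|\ge r$. We claim that

$$
\Pr\bigl(\|G(z')-G(z)\|\le2\gamma\bigr)\le(\Lambda^C\gamma/r)^p. \tag{6}
$$

Partition the perturbation cube into congruent subcubes of side $\tau$. On one subcube, let $A$ be the value of $\partial G/\partial s$ at $z'$ and at the center of the subcube. Choose $p$ columns forming a matrix $A_0$ of largest absolute determinant. By Cramer's rule, all entries of $A_0^{-1}A$ have modulus at most one. Multiplying by a right inverse of $A$ gives $\|A_0^{-1}\|\lesssim1$.

We can therefore choose $\tau\gtrsim1$ so that, on every subcube, the selected columns of $\partial G/\partial s$ stay within $1/(2\|A_0^{-1}\|)$ of $A_0$.

For $t\in\mathbb R^p$, placed in the selected coordinates, consider the move

$$
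\xi_k\mapsto\xi_k+t,\qquad \xi_0\mapsto\xi_0-z_kt .
$$

It fixes $s(z)$ and changes $s(z')$ by $(z'_k-z_k)t$. On each slice of the subcube, which is convex, the map $t\mapsto G(z')-G(z)$ therefore multiplies distances by at least $r/(2\|A_0^{-1}\|)$. The event in (6) meets the slice in a set of diameter $\lesssim\gamma/r$. Lemma 1 with $\ell=2p$ proves (6).

For every perturbation, $G$ is $\Lambda^C$-Lipschitz in $z$. For $r\ge\rho$, the shell $r\le\|z'-z\|_\infty\le2r$ thus contains a deterministic net of at most $(\Lambda^Cr/\gamma)^d$ points whose readings approximate all readings on the shell to within $\gamma$. By (6), the shell contributes probability at most $\Lambda^{Cp}(\gamma/r)^{p-d}$. Summing over $r=\rho,2\rho,4\rho,\dots$ completes the proof. ∎

### B. Losses in a Lightly Loaded Grid

Consider a grid as in Assumption 1. Let $Y_F$ be its admittance matrix with the slack row and column deleted. For $x,a\in\mathbb C^n$, with $x_0=0$, define

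$$
[x]_F^2=\sum_{e=\{u,v\}\notin F}|y_e||x_u-x_v|^2,\qquad
\|a\|_F=\sup_{[x]_F=1}|a^Tx|=(a^*L_F^{-1}a)^{1/2}.
$$

All $y_e$ lie in one quadrant, so $|x^*Y_Fx|\ge[x]_F^2/\sqrt2$. Hence $Z_F=Y_F^{-1}$ exists, and $[Z_Fa]_F\le\sqrt2\|a\|_F$. The Cauchy–Schwarz inequality gives $\|Y_Fx\|_F\le[x]_F$. It follows that the form $\Phi_F(a,a')=a^TZ_F\overline{a'}$ satisfies

$$
|\Phi_F(a,a')|\le\sqrt2\,\|a\|_F\|a'\|_F,\qquad
|\Phi_F(a,a)|\ge\|a\|_F^2/\sqrt2. \tag{7}
$$

For the second inequality, take $x=Z_F\bar a$, so that $|\Phi_F(a,a)|=|x^*Y_Fx|$.

Let $J=\overline{Y_F(V-\mathbf1)}$ be the vector of conjugate currents at the load buses. Write $S_0^F(s)$ for the slack power at injection $s$.

**Lemma 4.** *On the set where $\delta:=\delta_F(s)<1/8$, there is a smooth power flow solution with $\|V-\mathbf1\|_\infty\le\delta$. Let dots denote derivatives along $s+ta$, $t\in\mathbb R$, and put $\lambda=\sqrt{8R_F}$. Then*

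$$
\|\dot J-a\|_F\le8\delta\|a\|_F,\qquad \|\ddot J\|_F\le16\lambda\|a\|_F^2, \tag{8}
$$

$$
|\ddot S_0^F-2\Phi_F(a,a)|\le160\,\delta\,\|a\|_F^2. \tag{9}
$$

*Proof.* We omit the index $F$ and write $\circ$ for the entrywise product. Since $\|x\|_\infty\le\sqrt R\,[x]$, the product rule for differences gives $[x\circ x']\le2\sqrt R\,[x][x']$. By duality, $\|x\circ a\|\le2\sqrt R\,[x]\|a\|$. Thus the real-bilinear map $B(a,a')=(Z\bar a)\circ a'$ satisfies

$$
\|B(a,a')\|\le\lambda\|a\|\|a'\|.
$$

The power flow equations read $J+B(J,J)=s$, and $\delta=\lambda\|s\|$. The map $J\mapsto s-B(J,J)$ preserves the ball $\lambda\|J\|\le1/4$ and contracts it by a factor $1/2$. Its fixed point satisfies $\lambda\|J\|\le2\delta$. Therefore $\|V-\mathbf1\|_\infty\le\sqrt{2R}\,\|J\|\le\delta$.

The operator $E=B(\cdot,J)+B(J,\cdot)$ has norm at most $4\delta\le1/2$. By the implicit function theorem, $J$ is smooth in $s$, with

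$$
(I+E)\dot J=a,\qquad (I+E)\ddot J=-2B(\dot J,\dot J).
$$

These equations give $\|\dot J\|\le2\|a\|$ and (8).

The bus currents sum to zero, so

$$
S_0=-\mathbf1^TJ=-\mathbf1^Ts+\Phi(J,J).
$$

Consequently $\ddot S_0=2\Phi(\dot J,\dot J)+\Phi(\ddot J,J)+\Phi(J,\ddot J)$. By (7) and (8), the first term is within $48\sqrt2\,\delta\|a\|^2$ of $2\Phi(a,a)$. The other two total at most $64\sqrt2\,\delta\|a\|^2$ in modulus. Since $112\sqrt2<160$, we obtain (9). ∎

We next find a direction in which two topologies have different loss curvature. The constants do not depend on the size of the grid or on the number of failed lines.

**Lemma 5.** *For outages $F\ne F'$, there is $a\in\mathbb C^n$ such that, with $\Delta=|\Phi_F(a,a)-\Phi_{F'}(a,a)|$,*

$$
\|a\|_1\le4D,\qquad \Delta\ge1,\qquad \|a\|_F^2+\|a\|_{F'}^2\le32D^2\Delta .
$$

*Proof.* For a line $f=\{u,v\}$, let $\chi_f=\mathbf e_u-\mathbf e_v$, where $\mathbf e_0=0$. If $f\notin F$, then $\|\chi_f\|_F^2\le1/|y_f|\le1$.

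Suppose first that some line $f$ is in service under one of the two outages, while $\chi_f$ has squared norm $r>4$ under the other. Take $a=\chi_f$. By (7),

$$
\Delta\ge r/\sqrt2-\sqrt2\ge r/\sqrt8\ge1 .
$$

The squared norms sum to at most $r+1\le32D^2\Delta$, as required.

Otherwise, $\chi_f$ has both norms at most $2$ for every line $f$ in service under at least one of the outages. Some entry $(u,v)$ of $Y_{F'}-Y_F$ has modulus at least $1$. Indeed, if a line of the symmetric difference of $F$ and $F'$ avoids bus $0$, take its off-diagonal entry. If all lines of the symmetric difference meet bus $0$, take the diagonal entry at the other end of one of them.

Put $a'=Y_F\mathbf e_u$ and $a''=\overline{Y_{F'}\mathbf e_v}$. Since $Y_F$ is symmetric,

$$
(\Phi_F-\Phi_{F'})(a',a'')=\mathbf e_u^TY_F(Z_F-Z_{F'})Y_{F'}\mathbf e_v=(Y_{F'}-Y_F)_{uv}.
$$

By polarization, one of the four vectors $a=a'+\mathrm i^ka''$ has $\Delta\ge1$. This vector is a combination of the $\chi_f$ just considered, with coefficients of total modulus at most $2D$. Hence $\|a\|_1$, $\|a\|_F$, and $\|a\|_{F'}$ are all at most $4D$. ∎

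**Lemma 6.** *In the setting of Theorem 1, for distinct $F,F'\in\mathcal F$ and fixed $z$,*

$$
\Pr\bigl(|h_F(z)-h_{F'}(z)|\le\eta\bigr)\le5000D^2\eta/\sigma^2 .
$$

*Proof.* Condition on $\xi_1,\dots,\xi_d$. Take $a$ from Lemma 5, and choose a unit complex number $\nu$ with $\nu(\Phi_F-\Phi_{F'})(a,a)=\Delta$. Set

$$
g(\xi_0)=\operatorname{Re}\bigl(\nu\,(h_F(z)-h_{F'}(z))\bigr).
$$

Replacing $a$ by $\zeta a$ with $|\zeta|=1$ changes neither the quadratic forms nor the norms. Apply (9) for each $\omega$ and average. The second derivative of $g$ in direction $\zeta a$ is then at least

$$
2\Delta-160\,\delta_0\cdot32D^2\Delta=\Delta\ge1 .
$$

Thus $t\mapsto g(\xi_0+ta)$ is $1$-strongly convex on the compact convex set of $t\in\mathbb C$ for which $\xi_0+ta$ lies in the cube.

Use polar coordinates about its minimizer on that set. Along a feasible ray, $\partial g/\partial r\ge r$, so

$$
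\int\mathbf 1_{\{|g|\le\eta\}}\,r\,dr\le2\eta .
$$

The slice of $\{|g|\le\eta\}$ therefore has area at most $4\pi\eta$. Apply Lemma 1 to $a$ and $\mathrm ia$, regarded as real vectors, with $\ell=8\sqrt2D$. The probability is at most $3\cdot4\pi\eta\cdot128D^2/\sigma^2\le5000D^2\eta/\sigma^2$. ∎

### C. Sensitivities at a General Operating Point

At heavy loading the convexity argument is unavailable. We use instead the fact that the sensitivities of one meter locally determine the state of the grid.

Under Assumption 2, implicit differentiation shows that all derivatives of the state and the meter of orders one to four, with respect to injections and admittances, are $\lesssim1$.

**Lemma 7.** *In the setting of Theorem 2, for distinct $F,F'\in\mathcal F$ and fixed $z$,*

$$
\Pr\bigl(|h_F(z)-h_{F'}(z)|\le\eta\bigr)\lesssim\eta^{1/15}.
$$

*Proof.* Assume $0<\eta\le1$, and condition on $\xi_1,\dots,\xi_d$. After exchanging the outages if necessary, choose $e=\{u,v\}\in F\setminus F'$ with $u\ne0$. Put $h=h_{F'}$ and $g=h-h_F$. All voltages below refer to $F'$.

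At a given point of the cube, let $\kappa$ be the largest modulus of a second or third partial derivative of $g$. Note that $\kappa\lesssim1$. We first prove

$$
|V_u-V_v|^3\lesssim\kappa. \tag{10}
$$

*Step 1: first derivatives of the meter.* Define $\mu_j=-\partial h/\partial P_j+\mathrm i\,\partial h/\partial Q_j$ at load buses, and $\mu_j=-\partial h/\partial P_j$ at generator buses. Set $\mu_0=1$ if $h$ is the real slack power, and $\mu_0=0$ otherwise. By assumption, $|\mu_j|\ge1/M$ for $j\ne0$.

Suppose a change of admittances alters (1) by $dS_j$ at fixed $V$. To first order, it moves the state as a change $-dS$ in the prescribed powers would. Hence

$$
dh=\operatorname{Re}\sum_{j=0}^n\mu_j\,dS_j .
$$

Define $A_j=\mu_j|V_j|^2$. For a line $f=\{j,l\}\notin F'$, with $\vartheta=\theta_j-\theta_l$, define

$$
\Gamma_f=\mu_j\exp(\mathrm i\vartheta)+\mu_l\exp(-\mathrm i\vartheta),\qquad
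W_f=A_j+A_l-|V_j||V_l|\,\Gamma_f .
$$

By (1), a shunt change gives $dh=\operatorname{Re}(A_j\,\overline{dc_j})$, and a line change gives $dh=\operatorname{Re}(W_f\,\overline{dy_f})$. So the real and imaginary parts of $\mu_j$, $A_j$, and $W_f$ are, up to sign, first partial derivatives of $h$ or constants.

*Step 2: voltage magnitudes.* Let dots denote differentiation along $y_e+t\zeta$, where $\zeta\in\{1,\mathrm i\}$. The function $h_F$ does not depend on $y_e$, so every derivative of $h$ involving $y_e$ equals the corresponding derivative of $g$. By Step 1, the first and second dot derivatives of $\mu_j$, $A_j$, and $W_f$ are $\lesssim\kappa$.

The same bound follows for $|V_j|^2=A_j/\mu_j$ when $j\ne0$, and $|V_0|$ is constant. It then follows for $|V_j|$, and for $\Gamma_f=(A_j+A_l-W_f)/(|V_j||V_l|)$.

*Step 3: angles.* Put $\Gamma'_f=\mathrm i\bigl(\mu_j\exp(\mathrm i\vartheta)-\mu_l\exp(-\mathrm i\vartheta)\bigr)$. Differentiating the definition of $\Gamma_f$ once and twice, and using Step 2, gives

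$$
|\Gamma'_f\dot\vartheta|\lesssim\kappa,\qquad
|\Gamma'_f\ddot\vartheta-\Gamma_f\dot\vartheta^2|\lesssim\kappa .
$$

Multiply the second inequality by $|\dot\vartheta|$ and use the first. Since $|\dot\vartheta|,|\ddot\vartheta|\lesssim1$, we get

$$
(|\Gamma_f|+|\Gamma'_f|)\,|\dot\vartheta|^3\lesssim\kappa .
$$

At least one end of $f$ is not the slack bus, so

$$
|\Gamma_f|^2+|\Gamma'_f|^2=2(|\mu_j|^2+|\mu_l|^2)\ge2/M^2 .
$$

Thus $|\dot\vartheta|\lesssim\kappa^{1/3}$ on every line outside $F'$. Summing along paths from the slack bus and including the magnitudes, we obtain $\|\dot x\|\lesssim\kappa^{1/3}$.

*Step 4: power balance.* Differentiating the real power equation at $u$ now yields

$$
\bigl|\operatorname{Re}\bigl(\bar\zeta\,V_u\overline{(V_u-V_v)}\bigr)\bigr|\lesssim\kappa^{1/3}.
$$

Taking both values of $\zeta$ and using $|V_u|\ge1/M$ proves (10).

*Step 5: probability.* The derivative of $V_u-V_v$ with respect to $\theta_u$ has modulus at least $1/M$, and the power flow Jacobian has norm $\lesssim1$. By the chain rule, at every point some derivative of $V_u-V_v$ with respect to an injection has modulus $\gtrsim1$. Lemma 2 with $k=1$ gives

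$$
\Pr(|V_u-V_v|\le\tau)\lesssim\tau\qquad(0<\tau\le1).
$$

Outside this event, (10) gives $\kappa\gtrsim\tau^3$. Lemma 2 with $k=3$ therefore yields

$$
\Pr(|g|\le\eta)\lesssim\tau+\tau^{-4}\eta^{1/3}.
$$

Take $\tau=\eta^{1/15}$. ∎

### D. Proof of the Margin Bounds

*Proof of Theorems 1 and 2.* We first check the hypotheses of Lemma 3.

In Theorem 2, $\partial G/\partial s$ consists of $p$ rows of the inverse Jacobian. The corresponding columns of the Jacobian form a right inverse of norm $\lesssim1$. The derivative bounds were noted in Appendix C.

In Theorem 1, we have $R_F\le n$, so the eigenvalues of $L_F$ lie in $[n^{-2},2D]$. Since $D\le nM$, the norms of Appendix B agree with the Euclidean norm up to factors $\Lambda^C$. Put $U=V-\mathbf1=Z_\emptyset\bar J$. The pre-outage readings are $1+U_j$ at the instrumented load buses, together with

$$
S_0^\emptyset=-\sum_{j\text{ adjacent to }0}\overline{y_{\{0,j\}}U_j}.
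$$

They are real-affine in $J$, so (8) bounds the first two derivatives of their means.

The linear part of this affine map has a right inverse of norm $\lesssim1$. To construct it, prescribe $U$ at the instrumented load buses, adjust $U$ at an uninstrumented neighbor of the slack bus to match $S_0^\emptyset$, and set the other entries to zero. By (8), the mean of $\partial J/\partial s$ is within $8\delta_0<1/2$ of the identity, in the operator norm induced by $\|\cdot\|_\emptyset$. Hence $\partial G/\partial s$ also has a right inverse of norm $\lesssim1$.

Now fix $(F,z)$. Take $\eta=(\epsilon/K)\Lambda^{-C}$ for Theorem 1, and $\eta=(\epsilon/K)^{15}\Lambda^{-C}$ for Theorem 2. By Lemma 6 or 7 and a union bound, with probability at least $1-\epsilon/2$,

$$
|h_F(z)-h_{F'}(z)|>\eta\qquad\text{for all }F'\in\mathcal F\setminus\{F\}. \tag{11}
$$

This settles the case $d=0$. The explicit constant in Theorem 1 comes from the same union bound with total failure probability $\epsilon$.

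Let $d\ge1$. Every $h_{F'}$ is $\Lambda^C$-Lipschitz in $z$. We can thus choose $\rho=\eta\Lambda^{-C}\le\eta/2$ such that (11) implies

$$
|h_F(z)-h_{F'}(z')|>\eta/2\qquad\text{whenever }\|z'-z\|_\infty<\rho .
$$

Set $\gamma=\epsilon\rho\,\Lambda^{-C'p/(p-d)}$, where $C'$ exceeds the constant of Lemma 3 by at least one. With probability at least $1-\epsilon/2$, that lemma gives

$$
\|G(z')-G(z)\|>\gamma\qquad\text{whenever }\|z'-z\|_\infty\ge\rho .
$$

On the intersection of the two events, every competitor in (3) is at distance at least $\gamma$. Substituting the two values of $\eta$ gives the stated bounds. ∎

### E. Proofs of the Lower Bounds

*Proof of Theorem 3.* Take $q+2$ triangles that share only the slack bus, with $y_e=-\mathrm i$ on all lines. Since $V_0$ is fixed, the power flow equations separate by triangle. Let $s^\circ$ have the value $-t$ at every load bus, where $t>0$ is small.

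Fix a placement. At least two triangles have no PMU at their load buses. Let the first be $\{0,u,v\}$. Let $F$ remove the line $\{0,u\}$, and let $F'$ remove $\{0,v\}$. If the slack bus has no PMU, these outages always give identical readings and the claim follows. We may therefore assume that it has one.

Neither outage changes the voltage at an instrumented bus. Neither changes the real slack power, because the lines are lossless. All readings under $F$ are thus determined by

$$
\Psi_F(s)=\bigl(\text{pre-outage readings},\ \operatorname{Im}(S_0^F(s)-S_0^\emptyset(s))\bigr),
$$

which has at most $2q+1$ real coordinates. The readings under $F'$ are the same function of $\Psi_{F'}(s)$. By symmetry, $\Psi_F(s^\circ)=\Psi_{F'}(s^\circ)$.

Both maps have surjective derivative at $s^\circ$, as the following three successive adjustments show.

1. The measured voltages can be varied freely through the injections in their own triangles.
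2. The last coordinate depends only on the first triangle. For equal injections $-t$, its loss form is $2\mathrm it^2$ before the outage and $5\mathrm it^2$ afterward. The last coordinate is therefore the smooth function $3t^2+O(t^3)$, whose derivative is nonzero for small $t>0$.
3. The injections in the second uninstrumented triangle vary the pre-outage slack power freely, and affect no other coordinate.

Since $d\ge2q+1$, a generic linear map $A:\mathbb R^d\to\mathbb C^n$ makes both derivatives surjective after composition with $A$. There are finitely many placements, so one $A$ serves for all of them. Let $z^\circ$ be the center of $[0,1]^d$ and set

$$
\varphi(z)=s^\circ+A(z-z^\circ).
$$

With $t$ small and $A$ scaled down, Assumption 1 holds for all small $\sigma$.

At $\xi=0$, the maps $z\mapsto\Psi_F(s(z))$ and $z\mapsto\Psi_{F'}(s(z))$ are submersions at $z^\circ$ with a common value. Complete each to a local coordinate system by adding coordinates of $z$. The inverse function theorem with parameters and a change of variables then show that, for all sufficiently small $\xi$, both image distributions dominate a fixed positive multiple of Lebesgue measure on a fixed ball.

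Every classifier therefore confuses $F$ and $F'$ with probability bounded below, independently of $\xi$. Taking minima over the placements gives $\sigma_0$ and $\epsilon_0$. ∎

*Proof of Theorem 4.* A *tube* is a sequence of four-cycles, called rings, with corresponding buses of consecutive rings joined. Start with a tube of $2N$ rings that contains the slack bus. For $k=1,\dots,N$, choose a quadrilateral face between rings $2k-1$ and $2k$. Inside this face attach a side tube with rings $0,1,\dots,2H$, whose ring $0$ is the boundary of the face.

The resulting graph is planar and has maximum degree at most five. Each tube is 3-connected, and each side tube shares four buses with the first tube, so the graph is 3-connected. It has $8N(H+1)$ buses and fewer than $16N(H+1)$ lines.

At least $N/2$ side tubes have no PMU in rings $1,\dots,2H$. Each has $8H+4$ lines with both ends in rings $H,\dots,2H$. Together these form a fraction at least $(4H+2)/(16H+16)>1/6$ of all lines. Let $e=\{u,v\}$ be one of them.

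Fix a PMU bus $j\ne0$; the slack angle never changes. Put $g=L_\emptyset^{-1}\mathbf e_j$, extended by $g_0=0$. Then $0\le g\le n$, and $g$ is harmonic on rings $1,\dots,2H$ of the side tube containing $e$. Its value at any bus beyond ring $k$ is thus an average of its values on ring $k$, with weights given by the first-hit distribution of the weighted random walk.

Fix a bus of ring $k$. From any bus of ring $k+1$, a path of at most three steps first enters ring $k$ at that bus. Each step has probability at least $1/D$. Hence the oscillation of $g$ on ring $k+1$ is at most $1-D^{-3}$ times its oscillation on ring $k$. All values beyond ring $H$ lie within the range on ring $H$, so

$$
|g_u-g_v|\le n\exp(-H/D^3).
$$

Subtracting the DC equations before and after the outage gives

$$
\theta_j^{\{e\}}-\theta_j^\emptyset=b_e\,(g_u-g_v)\bigl(\theta_u^{\{e\}}-\theta_v^{\{e\}}\bigr).
$$

The entries of $L_{\{e\}}^{-1}$ lie in $[0,n]$, so the last factor has modulus at most $n\|P\|_1$. Since $b_e\le D$, inequality (5) follows. ∎
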